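# Sharp Stepsize Conditions for Parallel Stochastic Successive Convex Approximation under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the parallel best-response method of Yang, Scutari, Palomar and Pesavento for minimizing a nonconvex expected cost. With stepsizes $\gamma_t=t^{-\alpha}$ and gradient-averaging weights $\rho_t=t^{-\beta}$, their theorem gives almost sure convergence to stationary points when the noise has bounded variance and $1/2<\beta<\alpha\le1$. We assume only a bounded $p$-th moment, $1<p\le2$. For $0<\beta\le\alpha\le 1$, we prove that the unmodified method has this guarantee if and only if
$$\alpha+2(1-1/p)\beta>1\qquad\text{and}\qquad 2\alpha-(2-p)\beta>1.$$
For every $p<2$ this region contains stepsizes with $\sum_t\gamma_t^p=\infty$, for which stochastic gradient projection can fail even on a scalar quadratic. Sufficiency is proved for general stepsize sequences and contains the original theorem. If the set of stationary values has empty interior, then all exponents $0<\beta<\alpha\le1$ are admissible, for every $p>1$.

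**Index Terms:** Almost sure convergence, heavy-tailed noise, multi-agent systems, successive convex approximation.

## I. Introduction

The design of a multi-user system often amounts to minimizing a nonconvex expected cost that can be observed only through samples. Yang, Scutari, Palomar and Pesavento [1] introduced a successive convex approximation (SCA) method for this task, in which the users solve strongly convex subproblems in parallel. Following [2], their analysis first shows that a running average of sample gradients tracks the true gradient almost surely. This requires square-summable averaging weights, bounded variance and two separate time scales.

Stochastic SCA has since been extended to nonconvex stochastic constraints [3], [4] and given complexity bounds [5]. For fully linearized subproblems, one time scale is known to suffice [6]–[8]. In particular, [7] treats nonsmooth costs, provided that the stepsize-weighted noise series converges and that the stationary values contain no interval (a *Sard condition*).

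When the noise has only a $p$-th moment, the standard requirement for almost sure convergence is $\sum_t\gamma_t^p<\infty$; see [9]. Much larger steps are allowed under a Sard condition if the noise is light-tailed [10], [11]. Normalized and conditional gradient steps are known to tolerate heavy tails without clipping [12], [13]. The closest almost sure result of this kind known to us is [14]. It concerns a different, normalized momentum method for equality constraints. With one sample per step it requires $\alpha+(1-1/p)\beta>1$ and $2\alpha-\beta>1$, which again force $\sum_t\gamma_t^p<\infty$.

Our main contribution is to determine which stepsizes the method of [1] actually needs:

1. We prove convergence under two summability conditions, with no Sard condition. They allow infinite variance, a single time scale, and steps that are not $p$-summable (Theorem 1).
2. For power laws, we show that both conditions are necessary, including on the boundary (Theorem 2).
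3. Under a Sard condition, we show that both can be replaced by a logarithmic separation of the time scales (Theorem 3).

In much of the new range the averaged gradient need not track the true gradient almost surely, so a different proof is required.

Several of our tools are borrowed. The Moreau envelope as a Lyapunov function comes from [15], the single-time-scale merit function from [6]–[8], and the principle of perturbed Lyapunov functions from [16]. The Sard condition is used as in [10]. Two of the counterexamples rest on Whitney's observation that a function can vary along an arc of critical points [17]; see [18] for related nonsmooth pathologies. The new ingredients are a concave perturbation suited to $p$-th moments and the noise processes that drive the algorithm along such an arc.

Sec. II states the problem, Sec. III the results, and Sec. IV some applications. Sec. V concludes. The theorems are proved in the Appendix.

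## II. Problem Formulation

There are $I$ users, and user $i$ chooses $x_i\in\mathcal X_i$. The problem is
$$\min_{x\in\mathcal X}\ U(x)\triangleq\mathbb E\Big[\sum_{j\in\mathcal I_f}f_j(x,\xi)\Big],\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_I,\tag{1}$$
with $\mathcal I_f$ finite. Complex variables are identified with pairs of real ones. A point $x$ is *stationary* if $\langle\nabla U(x),x'-x\rangle\ge0$ for all $x'\in\mathcal X$.

At iteration $t$ a sample $\xi^t$ is observed. Let $\mathcal F^t$ be the history before this observation, so that the iterate $x^t$ is $\mathcal F^t$-measurable. Put
$$w^t\triangleq\sum_j\nabla f_j(x^t,\xi^t)-\nabla U(x^t).$$

**Assumptions:**

- (a) Each $\mathcal X_i$ is a compact convex subset of a Euclidean space.
- (b) On $\mathcal X$, $\nabla U$ is $L$-Lipschitz and $\nabla f_j(\cdot,\xi)$ is $L_j(\xi)$-Lipschitz. We write $\Lambda_t\triangleq\sum_jL_j(\xi^t)$.
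- (c) For some $p\in(1,2]$, some $\sigma<\infty$ and all $t$, we have $\mathbb E[w^t|\mathcal F^t]=0$ and $\mathbb E[\|w^t\|^p|\mathcal F^t]\le\sigma^p$.

For $p=2$ these are the assumptions of [1], whose variance bound we read as uniform in $t$. Like the noise condition of [1], (c) is conditional, and the samples need not be i.i.d.

## III. Convergence of the Parallel Stochastic Decomposition

We first recall the method. User $i$ selects a set $\mathcal C_i^t$ of indices $j$ for which $f_j(\cdot,x_{-i}^t,\xi^t)$ is convex, and retains their nonlinear part
$$B_i^t(x_i)\triangleq\sum_{j\in\mathcal C_i^t}\big[f_j(x_i,x^t_{-i},\xi^t)-f_j(x^t,\xi^t)-\langle\nabla_if_j(x^t,\xi^t),x_i-x_i^t\rangle\big].$$
Up to an additive constant and the normalization of $\tau_i$, the subproblem below is that of [1].

> **Algorithm 1** [1]. Data: $x^0\in\mathcal X$, $\tau_i>0$, and deterministic $\gamma_t,\rho_t\in(0,1]$ with $\rho_0=1$. For $t=0,1,\dots$:
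>
> (S.1) $g^t=(1-\rho_t)g^{t-1}+\rho_t\sum_j\nabla f_j(x^t,\xi^t)$.
>
> (S.2) For all $i$, $\ \hat x_i^t=\arg\min_{x_i\in\mathcal X_i}\ \langle g_i^t,x_i-x_i^t\rangle+\rho_tB_i^t(x_i)+\frac{\tau_i}2\|x_i-x_i^t\|^2$.
>
> (S.3) $x^{t+1}=x^t+\gamma_{t+1}(\hat x^t-x^t)$.

Let $d(x,h)$ have blocks $\Pi_{\mathcal X_i}(x_i-h_i/\tau_i)-x_i$, where $\Pi$ is the Euclidean projection. The residual $r(x)\triangleq\|d(x,\nabla U(x))\|$ is continuous and vanishes exactly at the stationary points.

**Theorem 1.** *Let Assumptions (a)–(c) hold, put $c_t\triangleq\sup_{s\ge t}\gamma_s/\rho_s$, and suppose that*

- *i) $\sum_t\gamma_t=\infty$, and $\gamma_t/\rho_t$ has a finite limit, zero or positive;*
- *ii) $\sum_tc_t\,\rho_t^{3-2/p}<\infty$;*
- *iii) $\sum_tc_t^2\rho_t^p<\infty$;*
- *iv) either $\rho_t\Lambda_t\to0$ a.s., or $\rho_t\mathbb E[\Lambda_t|\mathcal F^t]\to0$ a.s.*

*Then, almost surely, $\sum_t\gamma_{t+1}r(x^t)^2<\infty$ and every limit point of $\{x^t\}$ is stationary.*

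*Proof:* See Appendix A.

**Theorem 2.** *Let $p\in(1,2]$, $0<\beta\le\alpha\le1$, $\gamma_t=t^{-\alpha}$ and $\rho_t=t^{-\beta}$. The limit points of Algorithm 1 are almost surely all stationary, for every instance satisfying (a)–(c) and iv), if and only if*
$$\alpha+2(1-1/p)\beta>1\qquad\text{and}\qquad2\alpha-(2-p)\beta>1.\tag{2}$$

*Proof:* See Appendix B.

**Theorem 3.** *Let (a)–(c) and iv) hold, and suppose that $\{U(x):x\text{ stationary}\}$ has empty interior. Suppose that $\sum_t\gamma_t=\infty$, $\rho_t\to0$, and $\gamma_t/\rho_t$ is nonincreasing and $o(1/\log t)$. Then, almost surely, every limit point of $\{x^t\}$ is stationary. In particular, all power laws with $0<\beta<\alpha\le1$ are admissible.*

*Proof:* See Appendix C.

**On the relation to [1]:** Theorem 1 of [1] assumes $p=2$, $\sum_t\gamma_t=\infty$, $\gamma_t/\rho_t\to0$, $\sum_t\rho_t^2<\infty$ and the first alternative in iv). These imply i)–iv).

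**On Conditions ii) and iii):** The averaged noise typically has size at most about $\rho_t^{1-1/p}$. The subproblem can turn it into a bias, and ii) controls the square of that bias. In addition, with probability up to about $\rho_t^p$ a single sample changes $g^t$ by a constant. This displaces the iterate by about $\gamma_t/\rho_t$, and iii) controls the squares of these displacements.

**On Condition iv):** For i.i.d. samples and $\rho_t=t^{-\beta}$, the first alternative is equivalent to $\mathbb E\Lambda_0^{1/\beta}<\infty$, by the Borel–Cantelli lemmas. The second needs only $\mathbb E\Lambda_0<\infty$.

**On the scope of Theorem 2:** Necessity refers to the whole class defined by (a)–(c) and iv). The counterexamples use samples that are not identically distributed, and one of them uses nonempty sets $\mathcal C_i^t$. We do not claim that (2) remains necessary for i.i.d. samples or for fully linearized subproblems.

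### A. Some special cases

*1) Bounded variance.* For $p=2$, (2) reduces to $\alpha+\beta>1$. The restriction $\beta>1/2$ disappears, and $\alpha=\beta$ is allowed.

*2) Infinite variance.* The infimum of the exponents $\alpha$ allowed by (2) is
$$\alpha_*(p)=\frac{4p-p^2-2}{6p-p^2-4}=\frac1p-\frac{(p-1)(2-p)^2}{p\,(6p-p^2-4)},$$
which is below $1/p$ for $1<p<2$. For example, $\alpha_*(3/2)=7/11$.

Stochastic gradient projection has no such guarantee when $\alpha\le1/p$. Take $U(x)=x^2/2$ on $[-1,1]$, with independent noise equal to $\pm1/\gamma_t$ with probability $\gamma_t^p/2$ each, and zero otherwise. Nonzero values occur infinitely often, so the iterates cannot tend to $0$.

## IV. Applications

We return to the three ergodic sum-rate problems of [1]. Assume that the channels $H^t$ are i.i.d. with $\mathbb E\|H\|^4<\infty$. On the feasible set, the $k$-th derivatives of the sample rates are bounded by $C_k\|H\|^{2k}$. Hence (a)–(c) hold with $p=2$, and the second alternative in iv) holds whenever $\rho_t\to0$. It remains to check the Sard condition of Theorem 3.

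### A. Frequency-selective interference channels

The feasible set is a polytope. The sample rates are signed sums of terms $\log(a_0+\sum_ja_jx_j)$ with $a_0>0$ and $a_j\ge0$. On the relative interior of a face, their derivatives along the face are locally bounded, uniformly in the $a_j$. So $U$ is $C^\infty$ there. A stationary point is a critical point of $U$ restricted to its face, and Sard's theorem shows that the stationary values form a null set.

### B. MIMO interference channels

Suppose that all channel moments are finite, as in Rayleigh or Rician fading. Fixing the ranks of the covariance matrices and the set of active power constraints partitions the feasible set into finitely many smooth manifolds. The function $U$ is $C^\infty$ on each of them, and the same argument applies.

### C. MIMO multiple-access channels

Here $U$ is convex, so it has only one stationary value.

In all three cases, Algorithm 1 converges in the sense of Theorem 3 for every $0<\beta<\alpha\le1$.

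## V. Conclusions

Parallel stochastic SCA needs neither finite variance nor a gradient estimate that converges almost surely. For power laws with $\beta\le\alpha$, its guarantee holds exactly on the region (2), which extends beyond $p$-summable stepsizes for every $1<p<2$. When $\beta<\alpha$, failure is possible only if the stationary values fill an interval.

## Appendix

Rescaling $x_i$ by $\sqrt{\tau_i}$ changes $L$, $\sigma$, $\Lambda_t$ and $r$ by bounded factors, so we assume $\tau_i=1$. Let $D>0$ bound the diameter of $\mathcal X$. The letter $C$ denotes deterministic constants independent of $t$. Write
$$d^t=\hat x^t-x^t,\qquad r_t=r(x^t),\qquad P_{t,s}=\prod_{k=t+1}^s(1-\rho_k).$$
The function $r$ is $(2+L)$-Lipschitz.

Split the averaged gradient as $g^t=\nabla U(x^t)+n^t+\ell^t$, with noise part and lag part
$$n^t=(1-\rho_t)n^{t-1}+\rho_tw^t,\qquad \ell^{t+1}=(1-\rho_{t+1})\big(\ell^t+\nabla U(x^t)-\nabla U(x^{t+1})\big),$$
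where $n^0=w^0$ and $\ell^0=0$. The vector $h^t\triangleq\nabla U(x^t)+\ell^t$ satisfies $h^t=(1-\rho_t)h^{t-1}+\rho_t\nabla U(x^t)$. Hence $h^t$ and $\ell^t$ are bounded and $\mathcal F^t$-measurable.

### A. Proof of Theorem 1

We begin with four lemmas.

**Lemma 4.** *We have $\langle g^t+d^t,d^t\rangle\le0$. For any $h$, with $\bar d=d(x^t,h)$,*
$$\|d^t-\bar d\|\le\min\big\{D,\ \|g^t-h\|+\sqrt{\rho_t\Lambda_t}\,\|\bar d\|\big\}.\tag{3}$$
*Under iv) there are $\mathcal F^t$-measurable $\varepsilon_t,\varepsilon_t'\ge0$, with $\varepsilon_t\to0$ and $\sum_t\varepsilon'_t<\infty$ a.s., such that every $\mathcal F^t$-measurable $a\geq 0$ satisfies*
$$\mathbb E\big[\min\{D^2,\rho_t\Lambda_ta^2\}\,\big|\,\mathcal F^t\big]\le\varepsilon_ta^2+\varepsilon_t'.\tag{4}$$

*Proof:* The function $B=\sum_iB_i^t$ is convex, and $0\le B(x)\le\Lambda_t\|x-x^t\|^2/2$. Optimality of $\hat x^t$ and convexity give, for $x\in\mathcal X$,
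$$\langle g^t+d^t,\hat x^t-x\rangle\le\rho_t\langle\nabla B(\hat x^t),x-\hat x^t\rangle\le\rho_tB(x).$$
Taking $x=x^t$ proves the first claim. Taking $x=x^t+\bar d$ and adding $\langle h+\bar d,\bar d-d^t\rangle\le0$ gives
$$\|d^t-\bar d\|^2\le\|g^t-h\|\,\|d^t-\bar d\|+\rho_t\Lambda_t\|\bar d\|^2/2.$$
Since $\hat x^t$ and $x^t+\bar d$ lie in $\mathcal X$, (3) follows.

Under the second alternative in iv), take $\varepsilon_t=\rho_t\mathbb E[\Lambda_t|\mathcal F^t]$ and $\varepsilon'_t=0$. Under the first, Lévy's conditional Borel–Cantelli lemma gives $\sum_t\mathbb P(\rho_t\Lambda_t>\delta|\mathcal F^t)<\infty$ a.s., for each $\delta>0$. Take $\varepsilon_t=\mathbb E[\min\{1,\rho_t\Lambda_t\}|\mathcal F^t]$ and $\varepsilon_t'=D^2\,\mathbb P(\rho_t\Lambda_t>1|\mathcal F^t)$. ∎

**Lemma 5.** *Let $\mu=(1+L)^2$ and $\varphi(x)=\min_{z\in\mathcal X}\{U(z)+\frac\mu2\|z-x\|^2\}$. Then $\varphi=U$ at stationary points. With $\bar d^t=d(x^t,\nabla U(x^t))$ and $\gamma=\gamma_{t+1}$,*
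$$\varphi(x^{t+1})\le\varphi(x^t)-\tfrac14\gamma r_t^2+4\mu\gamma r_t\|d^t-\bar d^t\|+\tfrac\mu2\gamma^2\|d^t\|^2.\tag{5}$$

*Proof:* Fix $x\in\mathcal X$. Let $x+e$ attain the minimum, and put $\bar d=d(x,\nabla U(x))$ and $r=\|\bar d\|$. Add the optimality conditions
$$\langle\nabla U(x+e)+\mu e,\bar d-e\rangle\ge0,\qquad\langle\nabla U(x)+\bar d,e-\bar d\rangle\ge0$$
to obtain
$$(1+\mu)\langle e,\bar d\rangle\ge\mu\|e\|^2+r^2-L\|e\|(r+\|e\|)\ge\tfrac\mu2\|e\|^2+\tfrac12r^2.$$
Since $1+\mu\le2\mu$, we get $\mu\langle e,\bar d\rangle\ge r^2/4$ and $\|e\|\le4r$. In particular $e=0$ at stationary points. For (5), take $x=x^t$ and use $x^t+e$ as a candidate in the definition of $\varphi(x^{t+1})$. ∎

Now put $y_t=\|n^t\|^p$, and define deterministic sequences by
$$v_0=2\sigma^p,\qquad v_t=(1-\rho_t)v_{t-1}+2\sigma^p\rho_t^p,\qquad b_t=v_t^{1/p}.$$
Note that $v_t\le2\sigma^p$.

**Lemma 6.** *We have $\mathbb Ey_t\le v_t$ and*
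$$\mathbb E[y_{t+1}|\mathcal F^{t+1}]\le(1-\rho_{t+1})y_t+2\sigma^p\rho_{t+1}^p,\tag{6}$$
$$\|\ell^{t+1}\|^2\le(1-\rho_{t+1})\|\ell^t\|^2+L^2\gamma_{t+1}^2\|d^t\|^2/\rho_{t+1}.\tag{7}$$
*Under ii) and iii),*
$$\sum_t\gamma_{t+1}b_t^2<\infty,\qquad\sum_tc_{t+1}\gamma_{t+1}v_t<\infty.\tag{8}$$

*Proof:* The standard Euclidean inequality $\|a+b\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,b\rangle+2\|b\|^p$ and (c) give (6), and hence $\mathbb Ey_t\le v_t$. Convexity of $\|\cdot\|^2$ gives (7).

Suppose that $0\le z_t\le(1-\rho_t)z_{t-1}+q_t$ and that $a_t\ge0$ is nonincreasing. Summation by parts gives
$$\sum_{t\ge1}a_t\rho_tz_{t-1}\le a_1z_0+\sum_{t\ge1}a_tq_t.$$
Apply this with $(a_t,z_t)=(c_t^2,v_t)$ and with $(a_t,z_t)=(c_t,b_t^2)$. In the second case, convexity of $v\mapsto v^{2/p}$ allows $q_t=C\rho_t^{3-2/p}$. Since $\gamma_t\le c_t\rho_t$, (8) follows. ∎

The difficult term in (5) is $\gamma r_t\|n^t\|$, because $n^t$ may have infinite variance. The next lemma lets us replace $\|n^t\|$ by $b_t$.

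**Lemma 7.** *Define*
$$\Psi_t=\sum_{s\ge t}\gamma_{s+1}\Big[\big(v_s+P_{t,s}(y_t-v_t)\big)^{1/p}-b_s\Big].$$
*Then $\Psi_t$ is integrable and bounded below by a constant. With $\gamma=\gamma_{t+1}$ and $c=c_{t+1}$,*
$$\mathbb E[r_{t+1}\Psi_{t+1}|\mathcal F^{t+1}]\le r_t\Psi_t-\gamma r_t(\|n^t\|-b_t)+Cc\gamma\big(\|d^t\|^2+y_t+b_t^2\big).\tag{9}$$

*Proof:* The roots are well defined because $v_s\ge P_{t,s}v_t$. By subadditivity of the $p$-th root, the bracket lies between $-P_{t,s}^{1/p}b_t$ and $P_{t,s}^{1/p}\|n^t\|$. Since $(1-\rho)^{1/p}\le1-\rho/p$,
$$\sum_{s\ge t}\gamma_{s+1}P_{t,s}^{1/p}\le pc\sum_{s\ge t}\big(P_{t,s}^{1/p}-P_{t,s+1}^{1/p}\big)\le pc.$$
This proves the first claim.

Let $\Psi_t'=\Psi_t-\gamma(\|n^t\|-b_t)$, which is the same sum taken over $s\ge t+1$. Then $|\Psi_t'|\le pc(\|n^t\|+b_t)$. By (6),
$$\mathbb E[y_{t+1}-v_{t+1}|\mathcal F^{t+1}]\le(1-\rho_{t+1})(y_t-v_t).$$
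Each term of $\Psi_{t+1}$ is concave and nondecreasing in $y_{t+1}$. Jensen's inequality therefore gives $\mathbb E[\Psi_{t+1}|\mathcal F^{t+1}]\le\Psi_t'$.

As $r_{t+1}$ is $\mathcal F^{t+1}$-measurable and nonnegative, the left side of (9) is at most
$$r_{t+1}\Psi_t'\le r_t\Psi_t'+(2+L)\,pc\gamma\,\|d^t\|(\|n^t\|+b_t).$$
Finally, $\|d^t\|\|n^t\|\le y_t+\|d^t\|^{p/(p-1)}\le y_t+C\|d^t\|^2$, because $\|d^t\|\le D$ and $p/(p-1)\ge2$. ∎

We use the Robbins–Siegmund theorem [19] in the following form, obtained by applying it to $\mathbb E[W_t|\mathcal F^t]$.

**(RS)** Let $W_t$ and $A_t$ be integrable, with $W_t$ bounded below by a constant and $\mathbb E[W_{t+1}|\mathcal F^{t+1}]\le W_t-A_t$. If the negative parts of $\mathbb E[A_t|\mathcal F^t]$ are a.s. summable, then so are the positive parts.

**Proof of Theorem 1.** Abbreviate $\gamma=\gamma_{t+1}$, $\rho=\rho_{t+1}$ and $c=c_{t+1}$. We first show that $\sum_t\gamma_{t+1}r_t^2<\infty$ a.s.

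*Case 1: $\gamma_t/\rho_t\to0$.* Let $u_t=\min\{D,\sqrt{\rho_t\Lambda_t}\,r_t\}$. By (3),
$$\|d^t-\bar d^t\|\le\min\{D,\|n^t\|\}+\|\ell^t\|+u_t.\tag{10}$$
Since $\min\{D,\|n^t\|\}^2\le D^{2-p}y_t$, it follows that
$$\|d^t\|^2\le C\big(r_t^2+y_t+\|\ell^t\|^2+u_t^2\big).\tag{11}$$

Set $K=96\mu^2+1$ and
$$W_t=\varphi(x^t)+4\mu r_t\Psi_t+Kc_{t+1}\|\ell^t\|^2.$$
Combine (5), (7), (9) and (10), using $c_{t+2}\le c$ and $\gamma\le c\rho\le c$. The terms in $\gamma r_t\|n^t\|$ cancel, leaving
$$\begin{aligned}\mathbb E[W_{t+1}|\mathcal F^{t+1}]-W_t\le{}&-\tfrac14\gamma r_t^2-K\gamma\|\ell^t\|^2+4\mu\gamma r_t\big(b_t+\|\ell^t\|+u_t\big)\\&+Cc\gamma\big(\|d^t\|^2+y_t+b_t^2\big).\end{aligned}$$
The third term is at most $\gamma r_t^2/8+96\mu^2\gamma(b_t^2+\|\ell^t\|^2+u_t^2)$. By (11), the right side is then at most $-A_t$, where
$$A_t=\gamma\big(\tfrac18-Cc\big)\big(r_t^2+\|\ell^t\|^2\big)-C\gamma(u_t^2+b_t^2)-Cc\gamma y_t.$$
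By (4),
$$\mathbb E[A_t|\mathcal F^t]\ge\gamma\big(\tfrac18-Cc-C\varepsilon_t\big)\big(r_t^2+\|\ell^t\|^2\big)-C\big(\varepsilon'_t+\gamma b_t^2+c\gamma\,\mathbb E[y_t|\mathcal F^t]\big).$$
The last group of terms is a.s. summable by Lemmas 4 and 6. Since $c_t\to0$ and $\varepsilon_t\to0$, (RS) gives the claim.

*Case 2: $\gamma_t/\rho_t\to a>0$.* Now $\gamma_t$ and $\rho_t$ are comparable. By iii) and (8), $\sum_t\rho_t^2<\infty$ and $\sum_t\gamma_{t+1}v_t<\infty$. Consider the gap function of [6]–[8],
$$G(x,h)=-\min_{z\in\mathcal X}\big\{\langle h,z-x\rangle+\tfrac12\|z-x\|^2\big\}\ge0.$$
Its gradients $\nabla_xG=h+d(x,h)$ and $\nabla_hG=-d(x,h)$ are Lipschitz.

Fix $\vartheta>0$ with $\vartheta L^2c_1\le1/4$, and put
$$W_t=U(x^t)+aG(x^t,h^t)+\vartheta\|\ell^t\|^2,\qquad\tilde d^t=d(x^t,h^t),\qquad\Delta_t=\|d^t-\tilde d^t\|.$$
We have $h^{t+1}-h^t=-\rho\ell^t+O(\rho^2)$. Taylor's formula and (7) give
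$$\begin{aligned}W_{t+1}-W_t\le{}&\gamma\langle h^t-\ell^t,d^t\rangle+a\gamma\langle h^t+\tilde d^t,d^t\rangle+a\rho\langle\tilde d^t,\ell^t\rangle\\&-\vartheta\rho\|\ell^t\|^2+\tfrac14\gamma\|d^t\|^2+C\rho^2.\end{aligned}$$
Lemma 4 gives $\langle h^t+d^t,d^t\rangle\le\|n^t\|\|d^t\|$. So the right side is at most
$$\begin{aligned}&-\tfrac34\gamma\|d^t\|^2-\vartheta\rho\|\ell^t\|^2+(1+a)\gamma\|n^t\|\|d^t\|\\&\qquad+C\gamma\Delta_t\big(\|d^t\|+\|\ell^t\|\big)+|a\rho-\gamma|\,\|d^t\|\|\ell^t\|+C\rho^2.\end{aligned}$$
Here $|a\rho-\gamma|=o(\gamma)$. As in Lemma 7, Young's inequality gives $(1+a)\|n^t\|\|d^t\|\le\|d^t\|^2/8+Cy_t$. Also $\|d^t\|^2\ge\|\tilde d^t\|^2/2-\Delta_t^2$. Hence, for some $\kappa>0$ and all $t$ beyond a deterministic index,
$$W_{t+1}-W_t\le-\kappa\gamma\big(\|\tilde d^t\|^2+\|\ell^t\|^2\big)+C\gamma(y_t+\Delta_t^2)+C\rho^2.$$
By (3) and (4),
$$\mathbb E[\Delta_t^2|\mathcal F^t]\le C\,\mathbb E[y_t|\mathcal F^t]+2\varepsilon_t\|\tilde d^t\|^2+2\varepsilon'_t.$$
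So (RS) yields $\sum_t\gamma_{t+1}(\|\tilde d^t\|^2+\|\ell^t\|^2)<\infty$ a.s. The claim follows from $r_t\le\|\tilde d^t\|+\|\ell^t\|$.

*Passage to the limit.* We have $|r_{s+1}-r_s|\le(2+L)D\gamma_{s+1}$ and $\sum_s\gamma_s=\infty$. Therefore, whenever $r_t\ge2\delta>0$, there is $t'>t$ with
$$r_s\ge\delta\quad(t\le s<t'),\qquad\sum_{s=t}^{t'-1}\gamma_{s+1}\ge\frac{\delta}{(2+L)D}.\tag{12}$$
Since $\sum_s\gamma_{s+1}r_s^2$ converges, this can happen for only finitely many $t$. Thus $r_t\to0$ a.s. ∎

### B. Proof of Theorem 2

For power laws, ii) and iii) are exactly (2), so sufficiency follows from Theorem 1. Suppose that (2) fails. We construct an instance that has a nonstationary limit point with probability at least $1/2$.

Every user controls one scalar. The samples are $\xi=(w,\lambda)$ with $\lambda_i\ge0$, and
$$f_2(x,\xi)=\tfrac12\sum_i\lambda_ix_i^2,\qquad f_1(x,\xi)=U(x)+\langle w,x\rangle-f_2(x,\xi),\qquad\mathcal C_i^t=\{2\}.$$
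When user $i$'s constraint is inactive, $d_i^t=-g_i^t/(1+\rho_t\lambda_i^t)$. Both $w^t$ and $\lambda^t$ are zero unless specified.

**Case 1: $\alpha=\beta$.** Since $p^2\le3p-2$ on $[1,2]$, failure of either inequality in (2) implies $p\alpha\le1$. Take $U(x)=x^2/2$ on $[-1,1]$. Whenever $|g^{t-1}|\le1/4$, let $w^t=\pm1/\rho_t$ with probability $\rho_t^p/2$ each. Call such a value a kick. Assumption (c) holds with $\sigma=1$.

Consider the event $x^t\to0$. If there are only finitely many kicks, then $g^t\to0$, and the conditional probabilities of a kick have infinite sum. By Lévy's lemma, there are therefore a.s. infinitely many kicks on this event.

After a late kick, $1/2\le|g^t|\le2$. Until $|g^s|\le1/4$, the number $g^s$ keeps its sign and changes by at most $3\rho_{s+1}$ per step. Over this period $\sum\gamma_{s+1}=\sum\rho_{s+1}\ge1/12$, and the $d^s$ have one sign and size at least $1/4$. So $x^s$ moves by at least $1/48$, a contradiction. Almost surely, $x^t$ does not converge to the only stationary point.

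**The geometry for $\beta<\alpha$.** Failure of (2) implies $\alpha<1$. By Assouad's theorem [20], the metric space $([-1,1],|\cdot|^{1/2})$ has a bi-Lipschitz embedding in a Euclidean space. So there are $N$, $\kappa_0>0$ and $\Gamma:[-1,1]\to\mathbb R^{N-1}\times\{0\}$ with
$$\kappa_0|\nu-\nu'|^{1/2}\le\|\Gamma(\nu)-\Gamma(\nu')\|\le|\nu-\nu'|^{1/2}.$$

By Whitney's extension theorem [21, Ch. VI], a function on a compact set that satisfies $|V(z)-V(z')|\le C\|z-z'\|^2$ extends to a function whose gradient is Lipschitz and vanishes on that set. We thus obtain $V:\mathbb R^N\to\mathbb R$, independent of the last coordinate and with $L_V$-Lipschitz gradient, such that
$$V(\Gamma(\nu))=\nu,\qquad\nabla V(\Gamma(\nu))=0.$$

Let $x=(z,\theta)\in[-R,R]^N\times[-2,2]$, with $R$ large, and
$$U(z,\theta)=Q(z)+\omega\big(\theta^4/4-\theta^2/2-\theta V(z)\big).\tag{13}$$
The function $Q$ and the constant $\omega>0$ are chosen below. Noise acts only on $z$.

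**Lemma 8.** *Suppose that $V(z^t)-\nu_t\to0$ for some $\nu_t\in[-1,1]$. Suppose also that there are arbitrarily late time intervals on which $\nu_t$ is nondecreasing and goes from $-1$ to $1$. Then $\{x^t\}$ has a nonstationary limit point.*

*Proof:* A stationary point with $|V(z)|\le1$ cannot have $\theta=\pm2$, so it satisfies $\theta^3-\theta=V(z)$. If all limit points are stationary, then $(\theta^t)^3-\theta^t-\nu_t\to0$. On a late interval of the given kind, $\theta^t$ therefore goes from below $-1$ to above $1$. Its steps tend to zero, so it passes near $-1/2$ and later near $1/2$. At these times $\nu_t$ is near $3/8$ and near $-3/8$, respectively. This contradicts monotonicity. ∎

In both remaining cases we start at a point with $\nabla U=0$, $V(z^0)=-1$ and $(\theta^0)^3-\theta^0=-1$. There is no noise before a large time $T_0$, so nothing moves until then. We take $T_0$ large enough for all the asymptotic estimates below to apply. Put
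$$H_t=\lceil t^{(\alpha+\beta)/2}\rceil.$$
Then $H_t=o(t)$, while $\rho_tH_t\to\infty$ and $\gamma_tH_t\to0$ at polynomial rates.

**Case 2: $\beta<\alpha$ and the first inequality in (2) fails.** Take $Q=0$, $\omega=1$ and $z^0=\Gamma(-1)$. With $\bar b_t=\rho_t^{1-1/p}$ and $\psi_t=(\log t)^{-1/2}$,
$$\sum_{t\ge T_0}\gamma_t\psi_t^2\bar b_t^2=\infty.\tag{14}$$
For $t\ge T_0$ and $i\le N$, let the $w_i^t$ be independent, equal to $\pm\rho_t^{-1/p}$ with probability $\rho_t/2$ each, and zero otherwise. Then (c) holds with $\sigma^p=N$.

*Step 1: the averaged noise.* Fix $i$ and write $n_i^s=\sum_{k=T_0}^s\pi_{k,s}w_i^k$, where $\pi_{k,s}=\rho_kP_{k,s}$. We have $\sum_k\pi_{k,s}\le1$. Also $\pi_{k,s}\le\rho_s$, because $1/\rho_{k+1}-1/\rho_k\le1$. For $k\le s$,
$$|w_i^k|\le\bar b_s/\rho_s,\qquad\mathbb E(w_i^k)^2\le\bar b_s^2/\rho_s.$$
So $n_i^s$ is a sum of independent symmetric terms bounded by $\bar b_s$, with total variance at most $\bar b_s^2$.

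If $s\ge T_0+\lceil1/\rho_s\rceil$, then with probability at least $1-e^{-1}$ one of the last $\lceil1/\rho_s\rceil$ terms is nonzero. Such a term has size at least $\bar b_s/C$. Conditioning on the sizes of all terms and using symmetry gives $\mathbb E|n_i^s|\ge\bar b_s/C$.

Partition the times from $T_0$ on into consecutive *windows* $J=[t,t+H_t)$, and let
$$S_J^\pm=\sum_{s\in J}\gamma_{s+1}(n_i^s)^\pm.$$
By symmetry these two sums have the same mean $M_J$. By the above, $\kappa_1\le M_J/(\gamma_tH_t\bar b_t)\le1$ for a constant $\kappa_1>0$ independent of $T_0$.

As a function of $w_i^k$, each sum is Lipschitz with constant $l_k=\sum_{s\in J,\,s\ge k}\gamma_{s+1}\pi_{k,s}$. Clearly $\sum_kl_k\le\gamma_tH_t$. Moreover $l_k\le2\gamma_t$, because $\pi_{k,s}\le\rho_t(1-\rho_{2t})^{s-\max\{k,t\}}$ for $s\in J$.

The Doob martingale of $S_J^\pm$ has increments at most $l_k(|w_i^k|+\mathbb E|w_i^k|)$ in absolute value. They are thus bounded by $B=C\gamma_t\bar b_t/\rho_t$, and their total conditional variance is at most $v=C\gamma_t^2H_t\bar b_t^2/\rho_t$. Freedman's inequality [22] bounds the probability of a deviation larger than $a$ by $2\exp(-a^2/(2v+2Ba))$. Hence
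$$|S_J^\pm-M_J|\le\gamma_tH_t\bar b_t\,(\rho_tH_t)^{-1/4}\tag{15}$$
except with probability $2\exp(-\sqrt{\rho_tH_t}/C)$. The same inequality gives $\mathbb P(|n_i^s|>1)\le2\exp(-1/(4\bar b_s))$.

These bounds are summable. For large $T_0$, with probability at least $1/2$, both (15) and $|n^s_i|\le1$ hold for all $i$, $J$ and $s$. We work on this event.

*Step 2: steering.* Group consecutive windows into *stages*, each with $1\le\sum\gamma_{s+1}\le2$. If stage $j$ starts at time $t$, its length is $O(t^\alpha)=o(t)$. Put $\delta_j=\kappa\psi_t\bar b_t$, with $\kappa>0$ fixed below. Then $\delta_{j+1}/\delta_j\to1$, and $\sum_j\delta_j^2=\infty$ by (14).

Let $\nu^{(0)}=-1$. Obtain $\nu^{(j)}$ from $\nu^{(j-1)}$ by a step of length $\delta_j^2$, initially upward. At $\pm1$, truncate the step and reverse direction. This sequence sweeps $[-1,1]$ infinitely often. The *target* of stage $j$ is $\Gamma(\nu^{(j)})$, which is within $\delta_j$ of the previous target.

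Consider a window starting at time $t$ in stage $j$. If $z_i^t\ge\Gamma_i(\nu^{(j)})$, choose $\lambda_i^s$ throughout the window by
$$\frac1{1+\rho_s\lambda_i^s}=\begin{cases}1-\psi_t,&n_i^s<0,\\1,&n_i^s\ge0.\end{cases}$$
Otherwise exchange the roles of the two signs. Then $\rho_s\Lambda_s\to0$, so iv) holds. In the first situation, (15) shows that the noise moves $z_i$ during the window by
$$-S_J^++(1-\psi_t)S_J^-=-(1+o(1))\,\psi_tM_J.\tag{16}$$
This is toward the target, and the same holds in the second situation.

We claim that each coordinate is within $2\delta_j$ of its target at the start of stage $j$, within $3\delta_j$ throughout it, and within $\delta_j/2$ at its end. We argue by induction on time.

While the claim holds, $\|\nabla_zU(x^s)\|\le C_1\kappa\psi_s\bar b_s$, with $C_1$ independent of $\kappa$ and $T_0$. Since $\psi_{s-1}\bar b_{s-1}\le(1+\rho_s/2)\psi_s\bar b_s$, the recursion for $h^s$ gives $\|h_z^s\|\le2C_1\kappa\psi_s\bar b_s$. In particular $|g_i^s|\le2$, and the constraints on $z$ are inactive.

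Fix $\kappa\le\kappa_1/8$ with $2C_1\kappa\le\kappa_1/4$. By (16), each window moves $z_i$ in the direction of the target by at least $\frac12\kappa_1\psi_t\gamma_tH_t\bar b_t$. The total variation of $z_i$ within a window is $O(\gamma_tH_t\bar b_t)=o(\delta_j)$. Over a stage, the guaranteed moves add up to at least $(4-o(1))\delta_j$. So $z_i$ reaches or crosses its target, and then stays within $o(\delta_j)$ of it. Since $\delta_j/2+\delta_{j+1}\le2\delta_{j+1}$, the claim follows.

Lemma 8 now applies, with $\nu_t=\nu^{(j)}$ during stage $j$.

**Case 3: $\beta<\alpha$ and only the second inequality in (2) fails.** Then $2\alpha-(2-p)\beta\le1<\alpha+(2-2/p)\beta$, which implies
$$\alpha<(4-p-2/p)\beta\le p\beta.\tag{17}$$
Here $\lambda^t=0$ throughout. The noise will move $z$ along a chain of small wells.

*Step 1: the wells.* Let $T_0=2^{m_0}$. For $m\ge m_0$, put $\delta_m=2^{-m(\alpha-\beta)}$ and $K_m=\lceil2/\delta_m^2\rceil$. *Layer* $m$ consists of the *sites*
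$$\Gamma(-1+2k/K_m)+\delta_me_N,\qquad0\le k\le K_m,$$
where $e_N$ is the last coordinate vector. Order the sites layer by layer, with $k$ increasing in layer $m_0$, decreasing in the next layer, and so on. Let $z^0$ be the first site.

A site of layer $m$ is within $\delta_m$ of its successor. It is at distance at least $\delta_m/C$ from every other site of layers $m'\ge m$. So for a small constant $\kappa\in(0,1)$ and $\varrho_m=\kappa\delta_m$, the balls of radius $2\varrho_m$ about the sites are disjoint.

Take a smooth $\chi$, supported in $\{\|u\|<2\}$ and equal to $\|u\|^2/2$ for $\|u\|\le1$. Let $Q$ be the sum of $\varrho_m^2\chi((z-S)/\varrho_m)$ over all layers $m$ and their sites $S$. The terms have disjoint supports and uniformly bounded Hessians, and the series converges in $C^1$. Hence $\nabla Q$ is Lipschitz.

Choose $\omega$ with $2\omega L_V\le1/8$. Then $\nabla_zU$ vanishes at every site for all $\theta$, and for a site $S$ of layer $m$,
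$$\|\nabla_zU(z,\theta)-(z-S)\|\le\varrho_m/8\qquad\text{if }\|z-S\|\le\varrho_m.\tag{18}$$

*Step 2: a change of variables.* Let $a_t=\sum_{s\ge t}\gamma_{s+1}P_{t,s}$. Then $c_{2t}(1-P_{t,2t})\le a_t\le c_t$, so $a_t\asymp\gamma_t/\rho_t$. Also $a_t=\gamma_{t+1}+(1-\rho_{t+1})a_{t+1}$.

Put $\eta_t=a_t\rho_t$ and $\tilde z^t=z^t-a_tg_z^t$, the usual extrapolated point for momentum methods. While the constraints on $z$ are inactive,
$$z^{t+1}=z^t+\frac{\gamma_{t+1}}{a_t}(\tilde z^t-z^t),\qquad\tilde z^{t+1}=\tilde z^t-\eta_{t+1}\big(\nabla_zU(x^{t+1})+w^{t+1}\big).\tag{19}$$

*Epoch* $m$ is the period $T\le t<2T$, where $T=2^m$. During it,
$$a_t\asymp\delta_m,\qquad\eta_t\asymp\gamma_T,\qquad\gamma_{t+1}/a_t\asymp\rho_T.$$
We shall maintain $\|z^t-\tilde z^t\|\le4\delta_m$. This bounds $g_z^t$, and so justifies (19) for large $R$.

Call the state *parked* at a site $S$ of layer $m'\in\{m,m+1\}$ if, with $\varrho=\varrho_{m'}$,
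$$\|\tilde z^t-S\|\le\varrho/2,\qquad\|z^t-\tilde z^t\|\le\varrho/8.$$
A parked state stays parked if $\|w^{t+1}\|\le\varrho/8$. Indeed, $\|z^{t+1}-\tilde z^t\|\le\varrho/8$, and (18)–(19) give
$$\|\tilde z^{t+1}-S\|\le(1-\eta_{t+1})\frac\varrho2+\eta_{t+1}\frac{3\varrho}8,$$
$$\|z^{t+1}-\tilde z^{t+1}\|\le\Big(1-\frac{\gamma_{t+1}}{a_t}\Big)\frac\varrho8+\eta_{t+1}\varrho\le\frac\varrho8.$$
The last step uses $\gamma_T=o(\rho_T)$.

*Step 3: hopping.* In epoch $m$ let $q=8(K_m+1)/T$. Then $q\asymp T^{2(\alpha-\beta)-1}\le\rho_T^p$, and $q=o(\gamma_T)$ by (17).

When the state is parked at a site of layer $m$ with successor $S'$, perform a *trial*:
$$w^{t+1}=\frac{\tilde z^t-S'}{\eta_{t+1}}\times\begin{cases}1&\text{with probability }q,\\-q/(1-q)&\text{otherwise.}\end{cases}$$
This noise is conditionally centered, with $p$-th moment at most $Cq\rho_T^{-p}\le C$. So (c) holds. In the second outcome $\|w^{t+1}\|\le Cq\delta_m/\gamma_T=o(\delta_m)$, and the state stays parked.

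In the first outcome, a *success*, $\tilde z^{t+1}=S'+O(\gamma_T\delta_m)$ and $\|z^{t+1}-S'\|\le2\delta_m$. Apply no noise for the next $H_T$ steps. While $\|z-S'\|\le2\delta_m$ we have $\|\nabla_zU\|\le C\delta_m$. So $\tilde z$ remains within $O(\gamma_TH_T\delta_m)=o(\delta_m)$ of $S'$. By (19), $z$ then remains within $2\delta_m$ of $S'$, and it ends within
$$2\delta_me^{-\rho_TH_T/C}+o(\delta_m)=o(\delta_m)$$
of $S'$. The state is now parked at $S'$.

After $K_m+1$ successes the state is parked at the first site of layer $m+1$. It waits there without noise until time $2T$. The pauses take $(K_m+1)H_T=qTH_T/8=o(T)$ steps in total, so there is time for $T/2$ trials. If these yield too few successes, switch off the noise permanently.

The mean number of successes in $T/2$ trials is $4(K_m+1)$. By Chebyshev's inequality, epoch $m$ fails with probability at most $1/K_m$. For large $m_0$, all epochs succeed with probability at least $1/2$. On that event Lemma 8 applies, with $\nu_t$ the value of $V$ at the site where the state was last parked. ∎

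### C. Proof of Theorem 3

Here $c_t=\gamma_t/\rho_t$. Relations (3)–(6) and (10) did not use ii) or iii). Since $\|\ell^t\|\le(1-\rho_t)\|\ell^{t-1}\|+\rho_tLDc_t$ and $\sum_t\rho_t=\infty$, we have $\ell^t\to0$.

*The noise.* Let $m_s=y_s/(1+y_s)$ and $\zeta_s=m_s-2\sigma^p\rho_{s+1}^{p-1}$. By (6),
$$\mathbb E[1+y_{s+1}|\mathcal F^{s+1}]\le(1+y_s)\,e^{-\rho_{s+1}\zeta_s}.$$
So for fixed $t$, the process
$$(1+y_{t'})\exp\Big(\sum_{s=t}^{t'-1}\rho_{s+1}\zeta_s\Big),\qquad t'\ge t,$$
is a nonnegative supermartingale with mean at most $1+2\sigma^p$. It ever exceeds $t^2$ with probability at most $C/t^2$. By Borel–Cantelli, a.s. for all large $t$, every partial sum in the exponent is at most $2\log t$. As $c_s$ is nonincreasing, summation by parts gives
$$\sum_{s=t}^{t'-1}\gamma_{s+1}\zeta_s\le2c_{t+1}\log t\qquad\text{for all }t'>t.\tag{20}$$

*The retained convex part.* Let $k_s=\min\{1,\sqrt{\rho_s\Lambda_s}\}$ and $\bar k_s=\mathbb E[k_s|\mathcal F^s]$. By (4) with $a=D$, $\bar k_s\to0$ a.s. For $s\ge t$ we have $\gamma_{s+1}/c_{t+1}\le1$, and $e^u\le1+2u$ on $[0,1]$. Hence
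$$\exp\Big(c_{t+1}^{-1}\sum_{s=t}^{t'-1}\gamma_{s+1}(k_s-2\bar k_s)\Big)$$
is a supermartingale in $t'$. The same maximal inequality shows that (20) also holds with $k_s-2\bar k_s$ in place of $\zeta_s$.

*Descent.* In (10) we have $u_s\le Dk_s$, and $\min\{D,\|n^s\|\}\le\epsilon+C_\epsilon m_s$ for every $\epsilon>0$. Insert these bounds in (5), sum, and use $c_t\log t\to0$. Almost surely, for every $\epsilon>0$, all large $t$ and all $t'>t$,
$$\varphi(x^{t'})-\varphi(x^t)\le\epsilon-\sum_{s=t}^{t'-1}\gamma_{s+1}\big(r_s^2/4-\epsilon\big).\tag{21}$$

Suppose that $\varphi(x^t)$ does not converge. The stationary values form a compact set with empty interior. So some interval $[A,B]$ with $A<B$, lying strictly between the lower and upper limits, contains none of them. By Lemma 5 and compactness, $r$ is bounded away from zero on $\{x\in\mathcal X:A\le\varphi(x)\le B\}$.

The increments of $\varphi(x^t)$ tend to zero. Hence there are arbitrarily late periods during which $\varphi(x^s)$ stays in $[A,B]$ and rises by at least $(B-A)/2$. This contradicts (21) for small $\epsilon$. Thus $\varphi(x^t)$ converges.

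Finally, if $r_t\ge2\delta>0$ infinitely often, then (12) and (21) produce arbitrarily late decreases of $\varphi$ by a fixed amount. This is impossible, so $r_t\to0$ a.s. ∎
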